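# Coordinate Sampling as a Sparse Regularizer: Oracle Threshold and Cauchy Prior for Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive randomized coordinate descent (ARCD) revisits a coefficient with a probability that grows with its square and never falls below a floor $\pi_{\min}$. The rule was designed for speed, with sparsity imposed separately. We show that it also changes the estimate. We first study ARCD with plain least-squares steps and unsmoothed probabilities, for a fixed sparse system, white Gaussian input and noise, and a full exponential window whose forgetting factor $\lambda$ tends to 1. In time average, ARCD is equivalent to ordinary RLS if and only if $\pi_{\min}/(1-\lambda)\to\infty$. It is equivalent to the oracle RLS, which knows the support, if and only if $\pi_{\min}/(1-\lambda)\to0$. We then find the exact stationary law of a block variant that uses $n$ fresh Gaussian samples per step. The sampling rule appears in it as a Cauchy prior. This gives a sparse oracle inequality for arbitrary input correlations. For well-conditioned inputs, a sparse error rate holds in time average after polynomially many steps. Neither algorithm uses a penalty, a threshold or a reduced step.**

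***Index Terms*—adaptive algorithms, coordinate descent, implicit regularization, oracle property, sparse filters**

## I. Introduction

A randomized coordinate descent (CD) method has two ingredients: a rule for choosing a coordinate and a rule for updating it. Their roles are usually kept apart. The update determines which estimate is computed, and the choice determines how quickly. For a fixed strictly convex quadratic criterion this division is justified, since all sampling rules with probabilities bounded away from zero lead to the same minimizer.

The ARCD algorithms of Onose and Dumitrescu [1] follow this division. Their probabilities favor large coefficients in order to gain speed, while sparsity comes from a lasso penalty or from explicit support selection. A floor $\pi_{\min}$ keeps every coordinate in use. Convergence is proved in [1] without forgetting, for arbitrary probabilities above the floor.

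With forgetting, however, the minimizer never stops moving, and each coefficient keeps the value received at its last visit. We therefore ask: *which estimator does ARCD compute when the probability rule is its only sparsity mechanism?* We give two answers.

The first concerns the recursion of [1] with least-squares (LS) steps and no probability smoothing, for a fixed system, white Gaussian data and a long, already filled window. A floor much larger than $1-\lambda$ gives recursive least squares (RLS). A floor much smaller than $1-\lambda$, including no floor at all, gives RLS on the unknown true support. Both conditions are also necessary.

The second concerns a block variant with fresh Gaussian data at each step, which we solve in every dimension and for all input correlations. Up to an explicit factor, its stationary density is the LS sampling density multiplied by a Cauchy prior. We derive steady-state and finite-time error bounds from this formula.

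Earlier work on adaptive sampling includes support-based shrinking [2], learned coordinate frequencies [3] and adaptive importance sampling [4]. It addresses the speed of convergence to a fixed minimizer. Oracle behavior of adaptive filters was obtained with weighted penalties in [5]. Sparsity has been exploited without a penalty through proportionate gains [6], small greedy steps [7], and reparametrized gradient descent with early stopping [8], the last under a restricted isometry assumption. These three mechanisms all act on the size of the steps. To our knowledge, no oracle property or sparse error rate has been proved for exact, unpenalized CD steps that run indefinitely, with only the visiting frequencies adapted.

We borrow several ideas. The intuition for the first result is that of trap models [9]. Once the block step is identified as a Student draw, its reversibility is an instance of the weighted tempered Gibbs construction of Zanella and Roberts [10]. The variational bound with a heavy-tailed prior follows Dalalyan and Tsybakov [11]. The finite-time argument uses the local stationarity principle of Liu et al. [12].

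Section II defines the algorithm. Section III treats the exponential window and Section IV the block variant. The proofs are in the Appendices.

## II. Problem formulation

The data obey

$$\beta^{(t)}=\alpha^{(t)T}x^*+v^{(t)},\tag{1}$$

where the $v^{(t)}$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and independent of the inputs. The vector $x^*\in\mathbb R^N$ has support $S$ of size $k$, where $1\le k<N$. With $\delta=1-\lambda$, the data products are

$$\Phi^{(t)}=\sum_{s\le t}\lambda^{t-s}\alpha^{(s)}\alpha^{(s)T},\qquad \psi^{(t)}=\sum_{s\le t}\lambda^{t-s}\beta^{(s)}\alpha^{(s)}.\tag{2}$$

The sums extend to $s=-\infty$, so the window is full when the descent starts.

**Algorithm 1: ARCD with LS steps.** The parameters are $R\ge2$ and $0\le\pi_{\min}\le1/N$. Start from $x^{(0)}=0$ and $\pi_i^{(0)}=1/N$. Round $t=1,2,\dots$ has three steps.

1. Draw $I_1,\dots,I_R$ independently from $\pi^{(t-1)}$. Let $\mathcal K$ be the set of distinct indices drawn.
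2. For $i=I_1,\dots,I_R$ in turn, make the following update, and call the final vector $x^{(t)}$:
$$x_i\leftarrow\Big(\psi_i^{(t)}-\sum_{j\ne i}\phi_{ij}^{(t)}x_j\Big)\Big/\phi_{ii}^{(t)}.\tag{3}$$
3. Keep the probabilities outside $\mathcal K$. With $p_i=\phi_{ii}^{(t)}(x_i^{(t)})^2$, set
$$\pi_i^{(t)}=\pi_{\min}+\frac{p_i}{\sum_{j\in\mathcal K}p_j}\sum_{j\in\mathcal K}\big(\pi_j^{(t-1)}-\pi_{\min}\big),\qquad i\in\mathcal K.\tag{4}$$

These are relations (8), (11) and (12) of [1], without the optional smoothing. A repeated index is counted once in (4), so that the probabilities sum to 1.

We compare $x^{(t)}$ with the RLS solution and with the oracle solution, which is zero outside $S$:

$$x_{\rm LS}^{(t)}=(\Phi^{(t)})^{-1}\psi^{(t)},\qquad (x_{\rm or}^{(t)})_S=(\Phi_{SS}^{(t)})^{-1}\psi_S^{(t)}.\tag{5}$$

## III. ARCD with an exponential window

### A. The floor selects the estimator

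In this section the input is white. Either the $\alpha^{(t)}$ are i.i.d. $\mathcal N(0,I)$, or they are the tapped delay line of an i.i.d. $\mathcal N(0,1)$ sequence, as in FIR identification. We fix $N,R,\sigma,x^*$ and let $\delta\to0$. The floor may depend on $\delta$.

To first order, the squared errors of the two filters (5) are $N\sigma^2\delta/2$ and $k\sigma^2\delta/2$, so the relevant scale is $\delta$. Fix any $a>1$ and put $T=\lceil\delta^{-a}\rceil$. We call ARCD *equivalent* to a filter $\hat x$ if

$$\frac1{T\delta}\sum_{t=1}^T\|x^{(t)}-\hat x^{(t)}\|^2\to0\quad\text{in probability}.\tag{6}$$

*Theorem 1:* Under the above assumptions, Algorithm 1 is

(i) equivalent to $x_{\rm LS}$ if and only if $\pi_{\min}/\delta\to\infty$;

(ii) equivalent to $x_{\rm or}$ if and only if $\pi_{\min}/\delta\to0$. ■

Lowering the floor thus divides the time-averaged squared error by $N/k$, at no cost in arithmetic.

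### B. The mechanism

A visit to a coordinate outside $S$ writes a value close to $\sqrt\delta\,\xi$, with $\xi$ Gaussian. This is as noisy as the RLS value. But the value is then held for a time of order $1/(\pi_{\min}+\delta\xi^2)$. Since $E\{\xi^{-2}\}=\infty$, a low floor makes the coordinate spend almost all its time holding the rare values that happened to be very small.

The proof must also show that the local exchange (4) neither starves the support nor leaves much probability circulating outside it.

### C. Choice of the floor

The setting $N=200$, $R=50$, $\pi_{\min}=0.7/N$, $\lambda=0.99$ from [1] gives each coordinate at least $17.5$ draws per window on average. This suggests that sampling alone regularizes little in those experiments.

A lower floor has a price. A coordinate at the floor waits at least $1/(R\pi_{\min})$ rounds on average, which is many windows in case (ii). New nonzero coefficients can therefore be detected late. We also stress that Theorem 1 holds for each fixed $x^*$, with no claim of uniformity.

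## IV. Block ARCD

### A. The algorithm

To treat large $N$ and correlated inputs, we make three changes. The windows do not overlap, the probabilities are normalized globally, and the scores use population column norms with an additive floor.

The inputs are now i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma_{ii}=1$. The prediction error of $x$ is

$$J(x)=\sigma^2+(x-x^*)^T\Sigma(x-x^*).\tag{7}$$

**Algorithm 2: Block ARCD.** The parameters are a block length $n$ and a continuous score $w>0$. Repeat the following steps.

1. Draw $i$ with probability
$$\pi_i(x)=w(x_i)/W(x),\qquad W(x)=\sum_jw(x_j).\tag{8}$$
2. Take $n$ fresh samples of (1) and minimize their LS criterion over $x_i$.

The counterpart of (4) is $w(u)=\tau^2+u^2$, with $\tau>0$.

### B. Stationary law

*Theorem 2:* Algorithm 2 is reversible with respect to

$$\mu(x)\ \propto\ J(x)^{-(n+1)/2}\;W(x)\prod_{j=1}^N\frac1{w(x_j)}.\tag{9}$$

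(i) If $w$ is constant and $\Sigma$ is nonsingular, then $\mu$ is integrable if and only if $n\ge N$. In that case it is the law of the LS solution computed from $n$ samples.

(ii) If $w(u)=\tau^2+u^2$, then $\mu$ is integrable for every $n\ge1$ and every $\Sigma$.

Whenever $\mu$ is integrable, the law of $x^{(t)}$ converges to it in total variation from any initial law having a density. ■

So the reciprocal of the score acts as a prior. In case (ii) it is the Cauchy prior of scale $\tau$. Expanding $W$ shows that this factor only replaces the prior of one randomly chosen coordinate by a flat one.

### C. Steady-state error

*Theorem 3:* Let $n\ge3$, $w(u)=\tau^2+u^2$ and $\tau=\gamma\sigma/\sqrt n$, with $0<\gamma\le1$. For every correlation matrix $\Sigma$, possibly singular, and every $\bar x\in\mathbb R^N$,

$$E_\mu J\le\frac{n-1}{n-2}\,J(\bar x)\exp\left\{\frac2n\left[\|\bar x\|_0\Big(2+\log\frac1\gamma\Big)+2N\gamma+\sum_j\log\Big(1+\frac{n\bar x_j^2}{\sigma^2}\Big)\right]\right\}.\tag{10}$$

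■

For example, take $\bar x=x^*$ and $\gamma=k/N$. Suppose that $N/k\to\infty$, $k\log(N/k)=o(n)$, and $\log(1+n\|x^*\|^2/(k\sigma^2))=o(\log(N/k))$. Then (10) and concavity of the logarithm give

$$E_\mu J-\sigma^2\le(2+o(1))\,\frac{\sigma^2k\log(N/k)}{n}.\tag{11}$$

This is the asymptotic minimax level, constant included, for estimating a $k$-sparse vector from $n$ samples with white Gaussian input [13]. Uniform sampling with the same steps gives the LS error, and (9) cannot even be normalized for it when $n<N$.

The comparison is between estimators with the same window length. Algorithm 2 uses many blocks, so (11) is not a bound on the total number of samples.

### D. Convergence time

A lower bound on the eigenvalues of $\Sigma$ gives a finite-time result, with a floor that does not depend on $k$.

*Theorem 4:* Let $n\ge5$, $\Sigma\succeq\kappa I$ with $\kappa>0$, $w(u)=\tau^2+u^2$ and $\tau=\sigma/(N\sqrt n)$. Draw the entries of $x^{(0)}$ independently from the Cauchy law of scale $\tau$ conditioned on $[-\sigma/\sqrt n,\sigma/\sqrt n]$. Put $\Gamma=Nn(1+\|x^*\|^2/\sigma^2)/\kappa$. There is an absolute constant $C$ such that, for all $T\ge\Gamma^C$,

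$$\frac1T\sum_{t=0}^{T-1}E\left\{1-\frac{\sigma^2}{J(x^{(t)})}\right\}\le\frac{Ck\log\Gamma}{\kappa n}.\tag{12}$$

■

Suppose that $n$ exceeds a sufficiently large multiple of $k\log\Gamma/\kappa$. By Markov's inequality, the iterate at a uniformly random time then has excess error $O(\sigma^2k\log\Gamma/(\kappa n))$ with probability at least $0.9$. There is no upper limit on $T$, so no early stopping is involved. We have not optimized the exponent $C$.

## V. Conclusions

When the criterion keeps changing, the sampling rule of coordinate descent is part of the estimator. For white Gaussian data and long windows, the floor of unsmoothed ARCD selects between RLS and oracle RLS, with the transition at $\pi_{\min}\asymp1-\lambda$. In the Gaussian block variant, the floor sets the scale of an implicit Cauchy prior. Our results do not cover colored input with overlapping windows, smoothed probabilities, or time-varying systems.

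## Appendix A: Proof for the exponential window

By passing to subsequences, we may assume that $\pi_{\min}/\delta\to\ell\in[0,\infty]$. Constants $c,C>0$ may depend on $N,R,\sigma,x^*,\ell$. Throughout, $\delta$ is small and $\Lambda=\log(1/\delta)$.

The Hanson–Wright inequality [14] states that, for a standard Gaussian vector $z$,

$$\Pr\{|z^TMz-\operatorname{tr}M|>y\}\le2\exp\big(-c\min(y^2/\|M\|_F^2,\;y/\|M\|)\big).$$

In both input models, $\delta\phi_{ij}^{(t)}$ is a limit of such forms with $\|M\|\le\delta$ and $\|M\|_F^2\le\delta$. A union bound shows that, with probability tending to 1,

$$|\delta\phi_{ij}^{(t)}-1_{\{i=j\}}|\le\Lambda\sqrt\delta\qquad\text{for all }i,j\text{ and }0\le t\le T.\tag{13}$$

We condition on inputs satisfying (13). All estimates below are uniform over such inputs. Define $\xi^{(t)}=\sqrt\delta\,(\psi^{(t)}-\Phi^{(t)}x^*)$, so that

$$\xi^{(t)}=\lambda\xi^{(t-1)}+\sqrt\delta\,\alpha^{(t)}v^{(t)}.\tag{14}$$

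Put $m_0=\lceil1/\delta\rceil$ and

$$D_i^{(t)}(m)=\max_{0\le s\le\min(m,t)}|\xi_i^{(t)}-\xi_i^{(t-s)}|.$$

*Lemma 1:* Let $0\le t\le T$.

(a) The variable $\xi_i^{(t)}$ is centered Gaussian with variance at most $2\sigma^2$.

(b) Fix $\theta\in(0,1]$ and let $\theta/\delta\le m\le t$. Given the noise up to time $t-m$, the variable $\xi_i^{(t)}$ is Gaussian with mean $\lambda^m\xi_i^{(t-m)}$ and variance in $[c\theta,2\sigma^2]$.

(c) For $m\le m_0$, we have $E\{D_i^{(t)}(m)^4\}\le C(\delta m+\Lambda\sqrt\delta)^2$.

*Proof.* The variance in (a) is at most $\sigma^2\delta\phi_{ii}^{(t)}$. For $m\le t$, relation (13) gives

$$\delta\sum_{s=0}^{m-1}\lambda^s(\alpha_i^{(t-s)})^2=\delta\phi_{ii}^{(t)}-\lambda^m\delta\phi_{ii}^{(t-m)}=1-\lambda^m+O(\Lambda\sqrt\delta).\tag{15}$$

For the lower bound in (b), keep the last $\lceil\theta/\delta\rceil$ noise terms and use (15), noting that $\lambda^s\ge c$ for $s\le m_0$.

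For (c), sum (14) over at most $m$ rounds. The drift terms $-\delta\xi_i^{(s-1)}$ contribute at most $C\delta m$ in $L^4$ norm. The other terms form a Gaussian martingale whose variance is at most $C(\delta m+\Lambda\sqrt\delta)$, by (15). Doob's inequality completes the proof. ■

Let $\zeta$ be the first $t\in[1,T]$ with $\|\xi^{(t)}\|_\infty>\Lambda$, or $T+1$ if there is none. By Lemma 1(a), $\Pr\{\zeta\le T\}\to0$.

A *visit* to $i$ is a round with $i\in\mathcal K$. Let $t_0$ be the first round by whose end all coordinates have been visited. An unvisited coordinate keeps probability $1/N$, so $Et_0\le N^2$.

In terms of $e=x-x^*$, step (3) reads

$$e_i\leftarrow\Big(\sqrt\delta\,\xi_i^{(t)}-\sum_{j\ne i}\delta\phi_{ij}^{(t)}e_j\Big)\Big/\big(\delta\phi_{ii}^{(t)}\big).$$

By induction, before $\zeta$ we have $\|e\|_\infty\le\|x^*\|_\infty$, and every coordinate already visited has $|e_i|\le C\Lambda\sqrt\delta$. Substituting this bound back gives

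$$e_i^{(t)}=\sqrt\delta\,\xi_i^{(t)}+O(\Lambda^2\delta),\qquad i\in\mathcal K,\quad t_0<t<\zeta.\tag{16}$$

Likewise, (13) implies for $t<\zeta$ that

$$x_{\rm LS}^{(t)}-x^*=\sqrt\delta\,\xi^{(t)}+O(\Lambda^2\delta),\qquad (x_{\rm or}^{(t)}-x^*)_S=\sqrt\delta\,\xi_S^{(t)}+O(\Lambda^2\delta).\tag{17}$$

Before $\zeta$, we have $\delta p_j\le C$ on $\mathcal K$ and $\delta p_j\ge c$ on $\mathcal K\cap S$. Let $r_i=p_i/\sum_{j\in\mathcal K}p_j\le1$. Rule (4) gives $\pi_i^{(t)}\ge r_i\pi_j^{(t-1)}$ for all $i,j\in\mathcal K$. Hence, for $i\in\mathcal K$ and $t<\zeta$,

$$\pi_i^{(t)}\ge c\,(x_i^{(t)})^2\max_{j\in\mathcal K}\pi_j^{(t-1)}.\tag{18}$$

If moreover $\mathcal K\cap S\ne\emptyset$, then

$$\pi_i^{(t)}-\pi_{\min}\le r_i\le C(x_i^{(t)})^2.\tag{19}$$

Finally, $\pi_i$ is constant between visits to $i$. Given all the noise and the draws up to a visit at time $t$, the wait $H$ until the next visit is therefore geometric, with parameter

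$$1-(1-\pi_i^{(t)})^R\in[\pi_i^{(t)},R\pi_i^{(t)}].$$

This parameter depends only on the past. Thus, given the past, $H$ is independent of the future noise.

*Lemma 2:* If $i\in S$ or $\ell=\infty$, then

$$E\sum_{t<\zeta}\big(e_i^{(t)}-\sqrt\delta\,\xi_i^{(t)}\big)^2=o(T\delta).$$

*Proof.* Let $t-A_t$ be the last visit to $i$ up to time $t$, with $A_t=t$ if there is none. Rounds $t\le t_0$ contribute $O(1)$ in expectation. Each later term is at most $C\Lambda^2\delta$. If $t-A_t>t_0$, then (16) also bounds the term by

$$2\delta\big(\xi_i^{(t)}-\xi_i^{(t-A_t)}\big)^2+C\Lambda^4\delta^2.\tag{20}$$

Suppose that $\ell=\infty$, and put $m=\lceil1/\pi_{\min}\rceil=o(1/\delta)$. The rounds between $t_0$ and the next visit contribute at most $Cm\Lambda^2\delta=o(T\delta)$ in expectation. Given all the noise, $\Pr\{A_t>jm\}\le\exp(-j)$. Also,

$$|\xi_i^{(t)}-\xi_i^{(t-A_t)}|\le\sum_{j\ge0:\,jm<t}1_{\{A_t>jm\}}D_i^{(t-jm)}(m).$$

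By Minkowski's inequality and Lemma 1(c), the right side tends to zero in $L^2$, uniformly in $t$. Summing (20) proves this case.

Suppose now that $i\in S$. After a visit at $t<\zeta$, relation (18) bounds the conditional mean of $H^2$ by $C/(\pi_{I_1}^{(t-1)}\pi_{I_2}^{(t-1)})$. The mean of this bound over the two independent draws is at most $CN^2$. The ages $A_t$ within a wait of length $H$ sum to at most $H^2$, so

$$E\sum_{t_0<t<\zeta}A_t\le CT.$$

Take $m=\lceil\delta^{-1/2}\rceil$. The rounds after $t_0$ with $t\le t_0+m$ or $A_t>m$ contribute at most $C\Lambda^2\delta(m+T/m)=o(T\delta)$. For the other rounds, use (20) and Lemma 1(c). ■

*Lemma 3:* If $\ell<\infty$, the expected number of rounds $t<\zeta$ with $\mathcal K\cap S=\emptyset$ is $o(T\delta)$.

*Proof.* Condition on all the noise. Let $Q=\sum_{i\in S}\pi_i$ and $\Pi=1-Q$ before a round $t<\zeta$, and let $Q'$ be the value of $Q$ after it. The value changes only in a *mixed* round, in which $\mathcal K$ meets both $S$ and its complement.

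By (19), in a mixed round the support receives a share at least $1-\eta$ of the redistributed probability, where $\eta=C\Lambda^2\delta$. With $U=\sum_{i\in\mathcal K\setminus S}(\pi_i-\pi_{\min})$, it follows that $Q'\ge(1-\eta)(Q+U)$. Since $Q+U\le1$,

$$\frac1{Q'}-\frac1Q\le\frac{2\eta-U}{Q}.$$

A round is mixed with probability at most $R^2\Pi Q$. The disjoint events $\{I_1\in S,\ I_2=i\}$, for $i\notin S$, give

$$E\{U1_{\rm mixed}\}\ge Q\sum_{i\notin S}\pi_i(\pi_i-\pi_{\min})\ge Q\,(\Pi^2/N-\pi_{\min}\Pi).$$

The conditional drift of $1/Q$ is therefore at most

$$-\Pi^2/N+C\eta\Pi\le-\Pi^2/(2N)+C\eta^2.$$

Initially $1/Q=N/k$, and $1/Q$ remains positive. Summing the drifts gives

$$E\sum_{t<\zeta}(\Pi^{(t-1)})^2\le C(1+T\eta^2)=o(T\delta).$$

A round misses $S$ with probability $\Pi^R\le\Pi^2$. ■

*Lemma 4:* Let $V$ be the number of visits before $\zeta$ to a fixed $i\notin S$. If $\ell<\infty$, then $EV\le CT\delta$. If $\ell=0$, then $EV=o(T\delta)$.

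*Proof.* Call a visit before $\zeta$ *regular* if it occurs after $t_0$ in a mixed round. By Lemma 3, the expected number $B$ of other visits before $\zeta$ is $o(T\delta)$. After a regular visit at $t$, relations (16) and (19) bound the probability of a visit in each round, until the next visit, by

$$C\delta\big((\xi_i^{(t)})^2+\varepsilon\big),\qquad\varepsilon=\pi_{\min}/\delta+\Lambda^4\delta\to\ell.\tag{21}$$

Call $|\xi_i^{(t)}|$ the *size* of the visit.

*Large visits.* Cut $[1,T]$ into at most $2T\delta$ intervals of at most $m_0$ rounds. Let $Z$ be the maximum of $|\xi_i|$ on one interval. By Lemma 1, $EZ^4\le C$.

Each visit in the interval is the first one there, or follows an irregular visit, or follows a regular visit in the same interval. Given all the noise, (21) bounds the mean number of the last kind by $C(1+Z^2)$. Visits of size at least $M$ occur only if $Z\ge M$. Since $(1+Z^2)1_{\{Z\ge M\}}\le(1+Z^2)^2/(1+M^2)$, their expected number is at most

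$$B+\frac{CT\delta}{1+M^2}.\tag{22}$$

Taking $M=0$ proves the first claim. From now on let $\ell=0$, and fix $M\ge1\ge h>0$.

*Small visits.* Let $V_h$ count the regular visits of size at most $h$. All but one of them have a successor before $\zeta$. By (21), each round is such a successor with probability at most $C\delta(h^2+\varepsilon)$. Hence

$$EV_h\le1+CT\delta(h^2+\varepsilon).\tag{23}$$

*Moderate visits.* Let $V'$ count the regular visits of size less than $M$. Condition on the past at one of them, at time $t$. By (21), $\Pr\{H\ge m_0\}$ is bounded below by a positive constant depending on $M$. Since $H$ is independent of the future noise, Lemma 1(b) gives

$$\Pr\{t+H>T\ \text{ or }\ |\xi_i^{(t+H)}|\le h\}\ge c_Mh,$$

where $c_M>0$ does not depend on $h$.

On this event, the next visit is counted by $V_h$, or is irregular, or does not occur before $\zeta$. The last case arises at most once, and distinct visits have distinct successors. Thus

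$$c_Mh\,EV'\le EV_h+B+1.$$

Together with (22) and (23), this yields

$$\limsup_{\delta\to0}\frac{EV}{T\delta}\le\frac{Ch}{c_M}+\frac C{1+M^2}.$$

Let $h\to0$ and then $M\to\infty$. ■

*Proof of Theorem 1. Sufficiency.* If $\ell=\infty$, Lemma 2 and (17) give equivalence to $x_{\rm LS}$.

Let $\ell=0$ and $i\notin S$. The coefficient $x_i$ is zero before its first visit. A visit at $t<\zeta$ adds at most $(x_i^{(t)})^2H$ to $\sum_{s<\zeta}(x_i^{(s)})^2$. By (18), the conditional mean of this amount is at most $C/\max_{j\in\mathcal K}\pi_j^{(t-1)}$.

Condition on all the noise and on the draws before round $t$. Sum over the position at which $i$ is drawn, and bound the maximum from below using another draw. This gives

$$E\left\{\frac{1_{\{i\in\mathcal K\}}}{\max_{j\in\mathcal K}\pi_j^{(t-1)}}\right\}\le RN\pi_i^{(t-1)}\le RN\Pr\{i\in\mathcal K\}.$$

Hence $E\sum_{t<\zeta}(x_i^{(t)})^2\le C\,EV=o(T\delta)$, by Lemma 4. Lemma 2 and (17) handle the coordinates in $S$, proving equivalence to $x_{\rm or}$.

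*Necessity.* If (6) holds, then for each $c>0$ the expected fraction of times with $\|x^{(t)}-\hat x^{(t)}\|\ge c\sqrt\delta$ tends to zero. We contradict this in both cases. Fix $i\notin S$ and put $m=\lceil\theta/\delta\rceil$, with $\theta>0$ a small constant.

Suppose that $\ell>0$, and let $t\ge T/2$. By Lemma 1, for small $\theta$ the event $\{|\xi_i^{(t)}|\ge2,\ D_i^{(t)}(m)\le1\}$ has probability bounded away from zero. Given all the noise, a visit occurs in $(t-m,t]$ with probability at least $1-(1-\pi_{\min})^m$, which is also bounded away from zero. The events $t_0\ge t-m$ and $\zeta\le T$ have probability $o(1)$. By (16), $|x_i^{(t)}|\ge\sqrt\delta/2$ with probability bounded away from zero. So ARCD is not equivalent to $x_{\rm or}$.

Suppose that $\ell<\infty$. The expected number of $t<\zeta$ with a visit in $(t-m,t]$ is at most $m\,EV\le T/4$ for small $\theta$, by Lemma 4. By Lemma 1(b), there is $c_1>0$ such that $|\xi_i^{(t)}-\xi_i^{(t-m)}|\ge c_1$ with probability at least $3/4$ for all $t\ge m$.

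For an expected fraction at least $1/2-o(1)$ of times, therefore, $x_i^{(t)}=x_i^{(t-m)}$ while, by (17), the RLS coefficient has moved by at least $c_1\sqrt\delta/2$. The two filters then differ by at least $c_1\sqrt\delta/4$ at time $t$ or at time $t-m$. So ARCD is not equivalent to $x_{\rm LS}$. ■

## Appendix B: Proofs for the block variant

Let $x_{-i}$ denote the coordinates other than $i$, and put $g=\Sigma(x-x^*)$. Since $\Sigma_{ii}=1$, we can write

$$J(x)=s_i^2+(x_i-m_i)^2,\qquad g_i=x_i-m_i,\tag{24}$$

where $m_i$ and $s_i\ge\sigma$ depend only on $x_{-i}$. Let

$$\rho(x)=\prod_j\frac{\tau}{\pi(\tau^2+x_j^2)}$$

be the product Cauchy density, where $\pi$ without an index is the usual constant.

*Lemma 5:* A step of Algorithm 2 on coordinate $i$ draws its new value from the density

$$q_i(u)\propto\big(s_i^2+(u-m_i)^2\big)^{-(n+1)/2}.\tag{25}$$

This is the mixture of $\mathcal N(m_i,1/\omega)$ over $\omega\sim\chi_n^2/s_i^2$. Given $u$, the law of $\omega$ is $\chi_{n+1}^2/(s_i^2+(u-m_i)^2)$.

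*Proof.* Let $a_j$ be the input columns and $b$ the output vector of the block. By (24) and Gaussian regression,

$$b-\sum_{j\ne i}x_ja_j=m_ia_i+s_iz,$$

with $z$ standard Gaussian and independent of $a_i$. The step returns $m_i+s_ia_i^Tz/\|a_i\|^2$. Put $\omega=\|a_i\|^2/s_i^2$. The joint density of $(u,\omega)$ is proportional to

$$\omega^{(n-1)/2}\exp\big(-\omega[s_i^2+(u-m_i)^2]/2\big),$$

and all claims follow. ■

*Proof of Theorem 2.* Let $x$ and $x'$ differ only in coordinate $i$. By (8), (9) and (25), the product $\mu(x)\pi_i(x)q_i(x_i')$ equals $[J(x)J(x')]^{-(n+1)/2}$ times a function of $x_{-i}$. This is symmetric in $x,x'$, which proves reversibility.

In case (i), $J^{-(n+1)/2}$ is integrable exactly when $n+1>N$. Given the Gram matrix $G$ of a block, the LS error $e$ is $\mathcal N(0,\sigma^2G^{-1})$. Its density is thus proportional to $E\{(\det G)^{1/2}\exp(-e^TGe/(2\sigma^2))\}$. The determinant turns the Wishart law with $n$ degrees of freedom into the one with $n+1$, under which $e^TGe\sim(e^T\Sigma e)\chi_{n+1}^2$. The density is therefore proportional to $(\sigma^2+e^T\Sigma e)^{-(n+1)/2}$.

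In case (ii), expand $W$ and integrate the $i$-th term over $x_i$ first:

$$\int J^{-1}W\rho\,dx=\sum_i\tau\,E_\rho\{1/s_i\}\le N\tau/\sigma.\tag{26}$$

Since $J\ge\sigma^2$, this proves integrability for all $n\ge1$.

For every $t\ge N$, the $t$-step kernel has a component with positive density, obtained by updating all coordinates in the last $N$ steps. The chain is thus $\mu$-irreducible and aperiodic. Such a chain converges in total variation to its invariant probability $\mu$ from $\mu$-almost every point [15, Theorem 1]. ■

*Proof of Theorem 3.* Expanding $W$ writes $\mu$ as a mixture of $N$ laws. In the $i$-th law, $x_i$ has conditional density $q_i$, and $x_{-i}$ has density proportional to $s_i^{-n}$ relative to the Cauchy product.

The variance of $q_i$ is $s_i^2/(n-2)$. By Jensen's inequality and $s_i^2\le J$, the mean of $J$ in this component is

$$\frac{n-1}{n-2}\,\frac{E_\rho s_i^{2-n}}{E_\rho s_i^{-n}}\le\frac{n-1}{n-2}\big(E_\rho s_i^{-n}\big)^{-2/n}\le\frac{n-1}{n-2}\big(E_\rho J^{-n/2}\big)^{-2/n}.$$

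For any density $\nu$, Jensen's inequality also gives

$$\log E_\rho J^{-n/2}\ge-\frac n2\log E_\nu J-{\rm KL}(\nu\|\rho),$$

where KL is the relative entropy. Hence

$$E_\mu J\le\frac{n-1}{n-2}\,(E_\nu J)\exp\big(2\,{\rm KL}(\nu\|\rho)/n\big).\tag{27}$$

Put $r=\sigma/\sqrt n$ and choose a product law $\nu$ as follows.

- If $\bar x_j\ne0$, its $j$-th factor is uniform on $[\bar x_j-r,\bar x_j+r]$. The variance is $r^2/3$, and the density relative to the Cauchy law is at most $\frac{3\pi}{2\gamma}(1+\bar x_j^2/r^2)$.
- If $\bar x_j=0$, the factor is the Cauchy law conditioned on $[-r,r]$. The discarded mass is $y=\frac2\pi\arctan\gamma\le\frac12$. The relative entropy is $-\log(1-y)\le2y\log2\le\gamma$, and the variance is at most $4\gamma r^2/\pi$.

The mean of $\nu$ is $\bar x$, its coordinates are independent, and $\Sigma_{jj}=1$. Therefore

$$E_\nu J\le J(\bar x)+\frac{\sigma^2}n\Big(\frac{\|\bar x\|_0}3+\frac{4N\gamma}\pi\Big)\le J(\bar x)\exp\Big\{\frac2n\Big(\frac{\|\bar x\|_0}6+\frac{2N\gamma}\pi\Big)\Big\}.$$

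Insert these bounds in (27), and use $\log(3\pi/2)+1/6<2$ and $1+2/\pi<2$. ■

*Proof of Theorem 4.* By scaling, take $\sigma=1$. Constants are now absolute. We have

$$J\ge1,\qquad|g_i|\le\sqrt J,\qquad\|x\|\le\|x^*\|+\sqrt{J/\kappa}.$$

Consequently $|x_ig_i|/J\le\Gamma$ and $1/\pi_i\le W/\tau^2\le\Gamma^CJ$. Let $\nu_t$ be the density of $x^{(t)}$.

*Step 1: moments.* The preceding proof, with $\gamma=1/N$, shows that $\nu_0\le3\rho$. On the support of $\nu_0$ we have $J\le J_0$ for some $J_0\le\Gamma^C$. Since $W\ge N\tau^2$,

$$\nu_t\le\frac3{N\tau^2}\Big(\frac{J_0}J\Big)^{(n+1)/2}W\rho\tag{28}$$

holds at $t=0$. The right side is invariant, so (28) holds for all $t$.

Since $n\ge5$, relations (26) and (28) give $E_{\nu_t}\{J^21_{\{J>J_0\}}\}\le3J_0^3/\tau$. They also give $\nu_0/\mu\le3J_0^{(n+1)/2}/\tau$. Hence

$$E_{\nu_t}J^2\le\Gamma^C,\qquad{\rm KL}(\nu_0\|\mu)\le Cn\log\Gamma.\tag{29}$$

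*Step 2: local stationarity.* Let $I$ be the coordinate drawn at $x^{(t)}$. Denote by $\hat\nu_t$ and $\hat\nu_t'$ the laws of $(I,x^{(t)})$ and $(I,x^{(t+1)})$, and put $\hat\mu(i,x)=\pi_i(x)\mu(x)$.

The law $\hat\nu_t'$ has the same $(i,x_{-i})$ marginal as $\hat\nu_t$ and the same conditional density $q_i$ as $\hat\mu$. The chain rule gives

$${\rm KL}(\nu_t\|\mu)={\rm KL}(\hat\nu_t\|\hat\nu_t')+{\rm KL}(\hat\nu_t'\|\hat\mu)\ge{\rm KL}(\hat\nu_t\|\hat\nu_t')+{\rm KL}(\nu_{t+1}\|\mu).$$

Thus $\sum_t{\rm KL}(\hat\nu_t\|\hat\nu_t')\le Cn\log\Gamma$.

Let $E_i$ be conditional expectation under $\mu$ given $x_{-i}$. For a function $F$ with $|F|\le\Gamma$, put

$$f(j,x)=1_{\{j=i\}}\frac{F(x)-E_iF(x)}{\pi_i(x)}.$$

The mean of $f$ under $\hat\nu_t$ is $E_{\nu_t}\{F-E_iF\}$. Its mean under $\hat\nu_t'$ is zero, because $q_i\propto\pi_i\mu$. Both second moments are at most $\Gamma^C$, by (29).

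The Cauchy–Schwarz inequality and the bound $\int(\sqrt\nu-\sqrt{\nu'})^2\le{\rm KL}(\nu\|\nu')$ give

$$|E_\nu f-E_{\nu'}f|^2\le2\,(E_\nu f^2+E_{\nu'}f^2)\,{\rm KL}(\nu\|\nu').$$

With $\bar E=T^{-1}\sum_{t<T}E_{\nu_t}$, we conclude that

$$|\bar E\{F-E_iF\}|\le\Gamma^C/\sqrt T.\tag{30}$$

*Step 3: one-coordinate bounds.* Under $\mu$, the conditional density of $x_i$ is a mixture of $q_i$, with weight $E_i\pi_i$, and of $\tilde q_i\propto q_i/w$. We claim that

$$E_i\Big\{\frac{x_ig_i}J\Big\}\le\frac{E_i\pi_i+C/N}{n+1},\qquad E_i\Big\{\frac{g_i^2}J\Big\}\le\frac Cn\log\big(\Gamma J(x)\big).\tag{31}$$

For the first bound, note that $q_i'=-(n+1)(g_i/J)q_i$. Integration by parts shows that the mean of $(n+1)x_ig_i/J$ is 1 under $q_i$. Under $\tilde q_i$, it equals the mean of

$$\varphi(u)=\frac{\tau^2-u^2}{\tau^2+u^2}.$$

By Lemma 5, $\tilde q_i$ is a mixture of densities proportional to $\exp(-\omega(u-m_i)^2/2)/w(u)$. Reweighting by $1/w(u)$ leaves the law of $\omega$ given $u$ unchanged, so the mixing law has $E\omega\le n+1$.

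In each component, $m_i$ affects the law of $|u|$ only through the increasing factor $\cosh(\omega m_i|u|)$. Since $\varphi$ decreases in $|u|$, its mean is largest at $m_i=0$. There, another integration by parts gives the value

$$\frac{\omega\int u^2\exp(-\omega u^2/2)\,w(u)^{-1}du}{\int\exp(-\omega u^2/2)\,w(u)^{-1}du}\le C\tau\sqrt\omega.$$

Indeed, the numerator is at most $\sqrt{2\pi\omega}$, and the denominator is at least $c/\tau$ if $\tau\sqrt\omega\le1$. If $\tau\sqrt\omega>1$, use $\varphi\le1$. Averaging over $\omega$ gives $E_{\tilde q_i}\varphi\le C\tau\sqrt{n+1}\le C/N$, as required.

For the second bound, Jensen's inequality shows that both $q_i$ and $\tilde q_i$ are at most $Kq_i$, where

$$K=\frac{E_{q_i}w}{\tau^2}=1+\frac{m_i^2+s_i^2/(n-2)}{\tau^2}\le\Gamma^CJ(x).$$

Since $\int(1+y^2)^{-(b+1)/2}dy\asymp b^{-1/2}$ for $b\ge1$, we have $E_{q_i}(J/s_i^2)^{n/4}\le C$. Now $g_i^2/J\le\log(J/s_i^2)$, so Jensen's inequality yields $E_i\{g_i^2/J\}\le(4/n)\log(CK)$. This proves (31).

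*Step 4: conclusion.* Put $e=x-x^*$ and $\Delta=1-1/J=\sum_ie_ig_i/J$. Since $\kappa\|e\|^2\le J-1$,

$$\sum_{i\in S}\frac{e_ig_i}J\le\frac\Delta2+\frac1{2\kappa}\sum_{i\in S}\frac{g_i^2}J.$$

Outside $S$ we have $e_i=x_i$, so

$$\Delta\le2\sum_{i\notin S}\frac{x_ig_i}J+\frac1\kappa\sum_{i\in S}\frac{g_i^2}J.$$

Apply (30) to $x_ig_i/J$, $g_i^2/J$ and $\pi_i$. Then use (31), the identity $\sum_i\pi_i=1$, and the bound $\bar E\log J\le C\log\Gamma$ from (29). We obtain

$$\bar E\Delta\le\frac Cn+\frac{Ck\log\Gamma}{\kappa n}+\frac{\Gamma^C}{\sqrt T}.$$

This gives (12) once $T$ exceeds a sufficiently large absolute power of $\Gamma$. ■
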